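# Contractive Linear Action Models Fit Rectangular Grid Worlds and No Others

Claude

*Autonomous unpublished manuscript*

## Abstract

Lehnert and Littman (2019) bound the prediction errors of a representation learned with successor features, assuming that the matrices of its linear action model have spectral norm at most one. This paper asks for which control problems these bounds can be made small, when features may have any dimension and any magnitude. First, we characterize all finite MDPs in which the errors can tend to zero. Then, we prove a dichotomy for deterministic MDPs: the feature norm needed to predict rewards $T$ steps ahead is either polynomial in $T$ or at least $e^{c\sqrt T}$. It is polynomial exactly when the errors can tend to zero, and the square root cannot be replaced by a larger power. Lastly, we show that a grid world is on the polynomial side if and only if it is a rectangle. Removing the central cell of a square room leaves no model that is more than a constant factor better than one that ignores actions. Even in a box, error $\delta$ requires feature norm $\Theta(\delta^{-(2^k-1)})$ when the reward couples $k$ coordinates.

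**Keywords:** Reinforcement Learning, Successor Features, Linear Action Models, Contractions, Finite Monoids

## 1. Introduction

A linear action model (Yao and Szepesvári, 2012) predicts the outcome of an action sequence by multiplying a feature vector by one matrix per action. If no matrix expands Euclidean length, the errors made at different steps at worst add up. Non-expansion is therefore a common hypothesis in analyses of learned models (Asadi et al., 2018; You et al., 2026).

Lehnert and Littman (2019) obtain such a model from successor features (SFs). Their Assumption 1 requires its matrices to have spectral norm at most one, and under it they state rollout and value bounds that are linear in the training errors. They also report that the assumption did not always hold during training on a small grid world. This raises a basic question: *can the training errors tend to zero while the assumption holds?* One-hot features do not settle it, because a stochastic matrix can have spectral norm above one. Known impossibility results do not settle it either. They concern exact models (Olshevsky and Tsitsiklis, 2008) or a single model for all horizons (Kondacs and Watrous, 1997), whereas a learner can keep adding features and making them larger.

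This paper answers the question. We first characterize the finite MDPs in which the errors can vanish. For deterministic MDPs we then reduce the answer to one forbidden pattern of three action sequences. This pattern also obstructs reward prediction itself, however the model is trained. Finally, we solve the problem for all grid worlds and determine how large the features must be in rectangular ones.

## 2. Contractive Linear Action Models

We consider MDPs with $N$ states, finitely many actions, row-stochastic transition matrices $P^a$, expected reward vectors $r^a$, and discount factor $\gamma\in(0,1)$. Features and measures are row vectors. An unmarked norm is the Euclidean or spectral norm, and a *contraction* is a matrix of norm at most one. For an action sequence $x=a_1\cdots a_t$ we write $|x|=t$ and $P^x=P^{a_1}\cdots P^{a_t}$, and similarly for other matrices.

**Definition 1 (Contractive Model).** A contractive model consists of features $\phi_s\in\mathbb R^n$, contractions $M_a$, and column vectors $w_a$ with $\|w_a\|\le1$. The dimension $n$ is arbitrary. The model's *size* is $\max_s\|\phi_s\|$, and its errors are

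$$\varepsilon_r=\max_{s,a}|\phi_sw_a-r(s,a)|,\qquad \varepsilon_p=\max_{s,a}\big\|\mathbb E[\phi_{s'}\mid s,a]-\phi_sM_a\big\|.$$

This is the setting of Lehnert and Littman's bounds. Their SF matrices satisfy $F^a=I+\gamma M_aF^\pi$. For the uniform policy used in their experiments, $F^\pi=(I-\gamma\bar M)^{-1}$, where $\bar M$ is the average of the $M_a$. The SF residual equals $\gamma(\mathbb E[\phi_{s'}\mid s,a]-\phi_sM_a)F^\pi$, so its largest norm $\varepsilon_\psi$ satisfies

$$\frac{\gamma}{1+\gamma}\,\varepsilon_p\le\varepsilon_\psi\le\frac{\gamma}{1-\gamma}\,\varepsilon_p. \tag{1}$$

Their bounds are positive combinations of $\varepsilon_r$ and $\varepsilon_\psi\max_a\|w_a\|$. Neither quantity changes if $\phi$ and $w$ are rescaled inversely, so $\|w_a\|\le1$ is only a normalization.

**Definition 2 (Approximability and Prediction Cost).** An MDP is *approximable* if it has contractive models with $\varepsilon_r+\varepsilon_p$ arbitrarily small. Its *prediction cost* $R_\alpha(T)$ is the infimum of the sizes of contractive models with

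$$\big|\phi_sM_xw_a-(P^xr^a)(s)\big|\le\alpha\qquad\text{for all } s,a \text{ and all } |x|\le T.$$

The prediction cost places no condition on $\varepsilon_p$. It is at most $e^{O(T)}$, as one sees by using one-hot features with a step counter and dividing each $P^a$ by $\sqrt N$.

For a signed measure $\nu$ on states, let $\|\nu\|_\phi=\|\sum_s\nu_s\phi_s\|$. The triangle inequality gives, for every contractive model,

$$\|\nu P^x\|_\phi\le\|\nu\|_\phi+|x|\,\varepsilon_p\|\nu\|_1,\qquad |\nu r^a|\le\|\nu\|_\phi+\varepsilon_r\|\nu\|_1. \tag{2}$$

## 3. Vanishing Errors

Large features can compensate for a failure of contraction. Consider a switch with states $s=\pm1$, reward $s$, and two actions that set the state to $+1$ or $-1$. For $L\ge1$, take

$$\phi_s=(L,s),\qquad M_\pm=\begin{pmatrix}\sqrt{1-L^{-2}}&\pm1/L\\0&0\end{pmatrix}.$$

This model has exact rewards and $\varepsilon_p\le1/L$. The large feature writes into the small one and loses almost nothing. The first theorem says that hierarchies of this kind account for all approximable MDPs.

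Let $\mathcal N$ be the space of signed measures $\nu$ with $\nu P^xr^a=0$ for all $x$ and $a$. The matrices $P^a$ act on $X=\mathbb R^N/\mathcal N$. Put them simultaneously in block triangular form on $X$, with diagonal blocks that cannot be split further. The resulting families of diagonal blocks are the MDP's *factors*. By the Jordan–Hölder theorem they are unique up to order and change of basis. A factor is *contractive* if all its matrices are contractions in some basis.

**Theorem 1 (Approximable MDPs).** *A finite MDP is approximable if and only if all its factors are contractive. In that case $R_\alpha(T)=O(T^{k-1})$ for every $\alpha>0$, where $k$ is the number of factors.*

All proofs are in Appendix A. The construction gives each factor its own scale, roughly the cube of the next. The converse must handle models whose dimension and size diverge. It uses traces, which do not depend on the scales.

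## 4. Latches Separate Easy from Hard Control Problems

We now turn to deterministic MDPs and write $sx$ for the state reached from $s$ by the sequence $x$. Section 4.1 presents the dichotomy, Sections 4.2 and 4.3 apply it to grid worlds, and Section 4.4 works out the smallest hard grid world.

### 4.1 Latches

Write $x\equiv y$ if $sx$ and $sy$ are bisimilar for every $s$, that is, if $r(sxz,a)=r(syz,a)$ for all $s,z,a$.

**Definition 3 (Latch).** A latch is a triple of action sequences $e,f,g$ with

$$ef\equiv f,\qquad fe\equiv e,\qquad eg\equiv e,\qquad fge\not\equiv e. \tag{3}$$

Here $e$ and $f$ are the two settings of a switch, each overwriting the other. The sequence $g$ reads the switch. After $e$ it does nothing, and after $f$ it leaves a mark that $e$ does not erase.

**Theorem 2 (Prediction Dichotomy).** *Consider a finite deterministic MDP whose distinct reward values are at least $\Gamma$ apart, and let $0<\alpha<\Gamma/2$.*

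1. *If there is no latch, then the MDP is approximable and $R_\alpha(T)$ is at most polynomial in $T$.*
2. *If there is a latch, then the MDP is not approximable, and $R_\alpha(T)\ge e^{c\sqrt T}$ for some $c>0$ and all large $T$.*

For rewards in $\{0,1\}$, the lower bound applies to every accuracy better than that of always predicting $1/2$.

The proof feeds the model a random sequence of $\Theta(T)$ blocks, each of which triggers the latch with probability $u$. An accurate model's average prediction has slope of order $T$ at $u=0$. A contractive model's average prediction is bounded by its size $R$ on a fixed complex disc around $0$, and this limits the slope to order $(\log R)^2$.

### 4.2 Rooms with an Inner Corner

A *room* is a finite connected set of cells in $\mathbb Z^2$. The agent moves left, right, up, or down, and stays in place if the move would leave the room. A *row* or *column* is a maximal horizontal or vertical run of cells, and its length is its number of cells minus one. Let $\ell$ be the greatest such length. Let $m$ be the least number such that any two cells are joined by a path with at most $m$ straight pieces.

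A cell $c$ is an *inner corner of size $b\ge1$* if, after reflecting the axes if necessary, the room contains $c+(i,0)$ and $c+(0,i)$ for $0\le i\le b$ but does not contain $c+(1,1)$. Every room other than a rectangle has an inner corner.

**Theorem 3 (Feature Collapse).** *Consider a contractive model of a room with an inner corner of size $b$. Let $D=\max_{s,s'}\|\phi_s-\phi_{s'}\|$, and let $\Delta$ be the largest rollout error $\|\phi_sM_x-\phi_{sx}\|$ over all $s$ and $|x|\le2\ell$. Then $\Delta\le2\ell\varepsilon_p$ and*

$$D\le3600\,m^2\lceil\ell/b\rceil^2\,\Delta .$$

For example, remove the central cell from a square of odd side $n$. Then $m=3$ and $\lceil\ell/b\rceil\le2$, so every contractive model has $\varepsilon_p=\Omega(D/n)$. Raw coordinates with $M_a=I$ already achieve $\varepsilon_p=O(D/n)$. Thus no contractive model improves the ratio $\varepsilon_p/D$ by more than a constant factor over a model that ignores actions.

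### 4.3 Rectangular Rooms

A *box* has states $\prod_{i=1}^d\{0,\dots,L_i\}$ and two moves per axis. The *order* of its reward is the largest $k$ such that some $r(\cdot,a)$ has a nonzero mixed difference along $k$ distinct axes.

**Theorem 4 (Feature Size in a Box).** *In a box with a reward of order $k\ge1$, the least size of a contractive model with $\varepsilon_r,\varepsilon_p\le\delta$ is $\Theta(\delta^{-(2^k-1)})$ as $\delta\to0$. On $\{0,1\}^k$ with the $\pm1$ parity reward, $\delta=1/9$ already requires size at least $\frac49\,2^{2^k}$.*

Lehnert and Littman's column world has order one. Any training run on it whose errors tend to zero with bounded parameters must therefore violate their Assumption 1, in agreement with what they observed. A single goal cell in a two-dimensional box has order two and requires size $\Theta(\delta^{-3})$.

**Corollary 1 (Grid Worlds).** *Consider a room in which some $r(\cdot,a)$ is not constant, and let $\alpha$ be as in Theorem 2. If the room is a rectangle, then it is approximable and $R_\alpha(T)$ is at most polynomial. Otherwise it is not approximable and $R_\alpha(T)\ge e^{\Omega(\sqrt T)}$.*

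### 4.4 The Three-Cell Room

The smallest non-rectangular room consists of a cell $c$, a cell $p$ to its right, and a cell $q$ above it. Give reward one in one of the cells and zero in the others. The actions right, left, up form a latch.

**Proposition 1.** *In the three-cell room:*

1. *The infimum of $\varepsilon_p/D$ over contractive models with $D>0$ is $(2-\sqrt3)/4$.*
2. *For $\gamma=0.9$, the right-hand side of the value bound in Theorem 4 of Lehnert and Littman (2019) is at least $5$ for every contractive model.*
3. *For each $\alpha\in(0,1/2)$, we have $\Omega(\sqrt T)\le\log R_\alpha(T)\le\sqrt T(\log T)^{O(1)}$.*

At this discount factor all values lie in $[0,10]$, so their bound never improves on the constant prediction $5$. Part 3 shows that the power of $T$ in Theorem 2 is optimal.

## 5. Discussion

Whether given matrices are contractions in a common Euclidean norm is the common quadratic Lyapunov problem (Ando and Shih, 1998; Blondel et al., 2005). Olshevsky and Tsitsiklis (2008) show that such a function can fail to exist for stochastic matrices. Rescaling a block triangular family to bring its norm close to one is standard in that literature. It does not suffice for Theorem 1, because the small correction to the matrices is multiplied by large features. The repeated squaring behind Theorem 4 is the mechanism of Khachiyan's semidefinite program with only doubly exponential solutions (see Pataki and Touzov, 2024).

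The closest impossibility results concern quantum finite automata, which also apply one contraction per symbol. Kondacs and Watrous (1997) show that a fixed automaton cannot report the last symbol of its input, and Ambainis et al. (2006) give algebraic characterizations for several such models. That obstruction already applies to the switch of Section 3, so it does not distinguish a rectangle from any other room. Theorem 2 lets the model depend on the horizon and finds a different boundary, between polynomial and stretched-exponential cost.

Two ingredients of Theorem 2 have classical sources. The analysis of minimal-rank elements comes from the representation theory of finite monoids (Almeida et al., 2009; Steinberg, 2016), and we do not claim that latch-free monoids are a new algebraic class. Deriving a square root from Markov's inequality follows Nisan and Szegedy (1994) and the set disjointness bound of Razborov (2003).

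A contractive model is also a one-layer linear recurrent network with input-dependent matrices and a linear readout. Grazzi et al. (2025) show that networks with contractive matrices and several layers recognize all regular languages, and Siems et al. (2025) discuss the trade-off between stability and expressivity. Theorem 2 determines, for unlimited width, which automata one such layer can track with polynomially bounded weights.

The obstruction comes from the strict convexity of the norm. Theorem 3 uses Euclidean structure only through the parallelogram law. For the $\ell_q$ norm with $1<q\le2$, the inequality $\|x\|^2+(q-1)\|y\|^2\le\frac12(\|x+y\|^2+\|x-y\|^2)$ of Ball et al. (1994) gives the same theorem with its constant divided by $q-1$. At $q=1$, one-hot features are exact and non-expansive. Our results therefore do not say that unconstrained SF learning fails in rooms with walls. They say that a guarantee for it cannot rest on Euclidean contraction.

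The constant in Theorem 3 is not optimized. For general non-rectangular rooms we place $\log R_\alpha(T)$ only between orders $\sqrt T$ and $T$, and we do not prove a prediction dichotomy for stochastic MDPs.

## 6. Conclusion

The errors of a contractive linear action model can vanish exactly when every factor of the MDP is contractive. In deterministic problems this means that there is no latch, and the same condition decides whether long rollouts can be predicted with features of polynomial size. Among grid worlds with a state-dependent reward, only rectangles qualify, and even they need unbounded features.

## Appendix A. Proofs of Theoretical Results

**Proof of Theorem 1.** If $X=0$, all rewards vanish and the zero model is exact. Assume $X\ne0$.

*Sufficiency.* Choose coordinates on $X$ in which the action matrices $A^a$ are block upper triangular with $\|A^a_{ii}\|\le1$. Let $C\ge1$ bound the norms of the other blocks. Let $\xi_s=(\xi_{s,1},\dots,\xi_{s,k})$ be the coordinates of the point mass at $s$. Then $\mathbb E[\xi_{s'}\mid s,a]=\xi_sA^a$ and $r(s,a)=\xi_sv_a$ for some $v_a$. After a common rescaling, $\|v_a\|\le1$.

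Given scales $R_1\ge\dots\ge R_k=1$, set $\phi_s=(R_i\xi_{s,i})_i$ and $w_a=(v_{a,i}/R_i)_i$. Rewards are exact. Transitions are exact for the matrices $B^a$ with blocks $B^a_{ij}=(R_j/R_i)A^a_{ij}$.

For $\delta\in(0,1)$, take $R_i=(Ck/\delta)^2R_{i+1}^3$ and $\eta_i=\delta/R_i$. Then $\|B^a_{ij}\|\le\sqrt{\eta_i\eta_j}/k$ for $i<j$. Obtain $M_a$ from $B^a$ by multiplying the $i$th diagonal block by $1-\eta_i$. For unit vectors $y,z$, the arithmetic–geometric mean inequality gives

$$|yM_az^\top|\le\sum_i(1-\eta_i)\frac{\|y_i\|^2+\|z_i\|^2}{2}+\sum_{i<j}\frac{\eta_i\|y_i\|^2+\eta_j\|z_j\|^2}{2k}\le1 .$$

The transition residual is $(\delta\,\xi_{s,i}A^a_{ii})_i$, of norm at most $\delta\|\xi_s\|$. Hence the MDP is approximable.

For the prediction cost, take instead $R_i=L^{k-i}$ with $L\ge1$. Then $\|B^a\|\le1+\eta$ for $\eta=Ck^2/L$. The contractions $B^a/(1+\eta)$ predict the true $t$-step reward multiplied by $(1+\eta)^{-t}$. The error is at most $T\eta\max|r|$, so $L=O(T/\alpha)$ suffices.

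*Necessity.* Take models with feature matrices $\Phi_j$ and both errors at most $\delta_j\to0$. Write $\|\nu\|_j=\|\nu\Phi_j\|$. The $N\times N$ matrix $\Phi_j\Phi_j^\top$ has orthonormal eigenvectors $u_{j,i}$ with eigenvalues $\lambda_{j,i}$. Along a subsequence, $u_{j,i}\to u_i$ and $\lambda_{j,i}\to\lambda_i\in[0,\infty]$. Order them so that $\lambda_i>0$ exactly for $i\le d$.

The space $K=\operatorname{span}\{u_i:i>d\}$ consists precisely of the limits of sequences $\nu_j$ with $\|\nu_j\|_j\to0$. By (2), it is invariant under every $P^a$ and annihilates every $r^a$. Thus $K\subseteq\mathcal N$.

Let $U_j$ have rows $u_{j,1},\dots,u_{j,d}$, and let $\Lambda_j=\operatorname{diag}(\sqrt{\lambda_{j,i}})_{i\le d}$. The matrices $A_j^a=U_jP^aU_j^\top$ converge to matrices $A^a$ that represent the action on $\mathbb R^N/K$. The diagonal of $\Lambda_j$ is eventually bounded away from zero, so (2) gives, uniformly in $y\in\mathbb R^d$,

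$$\|yA_j^a\Lambda_j\|\le\|yU_jP^a\|_j\le\|y\Lambda_j\|+\delta_j\sqrt N\|y\|\le(1+o(1))\|y\Lambda_j\|.$$

Along a further subsequence, the matrices $\Lambda_j^{-1}A_j^a\Lambda_j$ therefore converge to contractions $B^a$. Traces are invariant under conjugation, so $\operatorname{tr}A^x=\operatorname{tr}B^x$ for every $x$.

In characteristic zero, two finite-dimensional representations of an algebra with equal traces have the same composition factors (Lam, 2001, §7). Restricting contractions to an invariant subspace, or passing to a quotient with the quotient norm, again gives Euclidean contractions. So all factors of $(B^a)$, and hence of $\mathbb R^N/K$, are contractive. They include the factors of its quotient $X$. ∎

For Theorem 2 we need two lemmas. The first extracts a latch from a factor that is not contractive.

**Lemma 1.** *If a deterministic MDP has a factor that is not contractive, then it has a latch.*

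*Proof.* Action sequences induce a finite monoid $\mathcal M$ of linear maps on $X$, and $x\equiv y$ exactly when $x$ and $y$ induce the same map. Fix $\omega\ge2$ such that $h^\omega$ is idempotent for all $h\in\mathcal M$. Let $Y$ be the space of the given factor and $\bar{\mathcal M}$ the induced monoid on $Y$. The orbit of any nonzero vector spans $Y$, so

$$\text{for } 0\ne y\in Y \text{ and } 0\neq h\in\bar{\mathcal M}\text{ there is } t\in\bar{\mathcal M}\text{ with } yth\ne0. \tag{4}$$

Let $\mathcal I$ be the set of nonzero elements of $\bar{\mathcal M}$ of least rank, and call their images *tiles*. By minimality of rank, an element of $\bar{\mathcal M}$ either annihilates a given tile or maps it bijectively onto a tile. The span of the tiles is invariant and so equals $Y$.

*Step 1: some $h\in\mathcal I$ is nonzero on two distinct tiles.* Suppose not. By (4), each tile then has an element of $\mathcal I$ that is injective on it and annihilates all other tiles. So $Y$ is the direct sum of the tiles. Moreover, no $t\in\bar{\mathcal M}$ maps two tiles onto the same tile, since composing $t$ with that tile's element would contradict the supposition.

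Fix a Euclidean norm $|\cdot|$ on $Y$. For $y$ in a tile $U$, set $\|y\|^2=\sum_\iota|y\iota|^2$, where $\iota$ ranges over the distinct restrictions to $U$ of elements of $\bar{\mathcal M}$. If $t$ maps $U$ onto $U'$, then $\iota\mapsto t\iota$ injects the restrictions to $U'$ into the restrictions to $U$. Hence $\|yt\|\le\|y\|$. Declaring the tiles orthogonal makes every $t$ a contraction, contrary to the hypothesis.

*Step 2: a latch in $\bar{\mathcal M}$.* Let $h\in\mathcal I$ be nonzero on tiles $U\ne U'$. Both are complements of $K=\ker h$. Let $h_U\in\mathcal I$ have image $U$. By (4), some $hth_U$ is nonzero, and it has kernel $K$ and image $U$. Its $\omega$th power is the projection $\bar e$ onto $U$ along $K$. In the same way, $\bar{\mathcal M}$ contains the projection $\bar f$ onto $U'$ along $K$. Thus $\bar e\bar f=\bar f$, $\bar f\bar e=\bar e$, and $\bar e\neq\bar f$.

By (4), there is $v\in\mathcal I$ with $\bar ev\ne\bar fv$. Exchanging $U$ and $U'$ if necessary, assume $\bar ev\ne0$. By (4) again, some $z=\bar evt\bar e$ is nonzero, and then $z^\omega=\bar e$. Set $\bar g=vt\bar ez^{\omega-1}$, so that $\bar e\bar g=\bar e$ and $\bar g\bar e=\bar g$. The map $t\bar ez^{\omega-1}$ is nonzero on the image of $v$, hence injective on it. Therefore $\bar f\bar g\bar e=\bar f\bar g\ne\bar e\bar g=\bar e$.

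*Step 3: lifting to $\mathcal M$.* Choose a preimage $e$ of $\bar e$ of least rank. Replacing it by $e^\omega$, we may assume it is idempotent. If $ete$ is also a preimage of $\bar e$, then $(ete)^\omega$ is an idempotent with the same kernel and image as $e$, so it equals $e$. Take preimages $f_0,g_0$ of $\bar f,\bar g$, and set

$$f=(ef_0e)^{\omega-1}f_0,\qquad g=g_0(eg_0e)^{\omega-1}.$$

Then $ef=f$, $fe=(ef_0e)^\omega=e$, and $eg=(eg_0e)^\omega=e$. Finally, $fge$ induces $\bar f\bar g\bar e\ne\bar e$, so $fge\ne e$. ∎

The second lemma shows that a particular average of contractions stays a contraction even when one of its weights becomes negative or complex.

**Lemma 2.** *For contractions $E,F,G$ and complex $u$ with $|u|\le1/12$,*

$$\big\|\tfrac13(E+F+EG)+u(E-F)(I-G)\big\|\le1 .$$

*Proof.* Let $y$ be a complex unit row vector and $z$ a complex unit column vector. Let $a_1,a_2,a_3\ge0$ be one minus the real parts of $yEz$, $yFz$, $yEGz$, respectively. Expanding squares gives

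$$\|yE-z^*\|^2\le2a_1,\qquad\|yF-z^*\|^2\le2a_2,\qquad\|yE-(Gz)^*\|^2\le2a_3 .$$

With $a=a_1+a_2+a_3$, it follows that

$$\|y(E-F)\|\le\sqrt{2a_1}+\sqrt{2a_2}\le2\sqrt a,\qquad\|(I-G)z\|\le\sqrt{2a_1}+\sqrt{2a_3}\le2\sqrt a .$$

If $H$ is the matrix in the lemma, then $\operatorname{Re}(yHz)\le1-a/3+4|u|a\le1$. ∎

**Proof of Theorem 2.** Part 1 follows from Lemma 1 and Theorem 1. For part 2 it suffices to prove the lower bound, since by Theorem 1 an approximable MDP has polynomial cost.

Let $e,f,g$ be a latch. Then $ee\equiv efe\equiv fe\equiv e$. Choose $s,x,a$ with $|r(s\,fge\,x,a)-r(s\,e\,x,a)|\ge\Gamma$. Consider four blocks with the following weights:

| Block | $ee$ | $fe$ | $ege$ | $fge$ |
|---|---|---|---|---|
| Weight | $\frac13+u$ | $\frac13-u$ | $\frac13-u$ | $u$ |

The first three blocks are equivalent to $e$. A concatenation of blocks in which $fge$ occurs exactly once is equivalent to $fge$. Let $j=\Theta(T)$ be such that any $j$ blocks followed by $x$ have length at most $T$.

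Take a contractive model of size $R$ with accuracy $\alpha$ up to horizon $T$. Let $B(u)$ be the weighted sum of the model's matrices for the four blocks, and define the polynomial

$$Q(u)=\phi_sB(u)^jM_xw_a .$$

Lemma 2, with $E=M_e$, $F=M_f$, $G=M_g$, gives $\|B(u)\|\le1$ for $|u|\le1/12$. Hence $|Q|\le R$ on this disc. For $u\in[0,1/3]$ the weights are probabilities, so $Q(u)$ is an average of predictions and $|Q(u)|\le\beta:=\max|r|+\alpha$.

We next bound $|Q'(0)|$ from below. Write

$$B'(0)=\big(M_{fge}-B(0)\big)+\tfrac13\big(4M_{ee}-2M_{fe}-2M_{ege}\big)$$

and apply the product rule. The first summand contributes $j$ terms. Each is an average prediction after sequences equivalent to $fge\,x$, minus one after sequences equivalent to $e\,x$. These terms have the same sign and magnitude at least $\Gamma-2\alpha$.

The second summand contributes $\mathbb E[\hat r\sum_{i=1}^jh_i]$. Here the blocks are independent and uniform on the first three types, $\hat r$ is the resulting prediction, and $h_i$ is $4$, $-2$, or $-2$ according to the type of block $i$. The $h_i$ are independent with mean zero and variance $8$. By the Cauchy–Schwarz inequality,

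$$|Q'(0)|\ge j(\Gamma-2\alpha)-\beta\sqrt{8j}. \tag{5}$$

Let $d=\max\{1,\lceil\log_2R\rceil\}$. By Cauchy's estimate, the $i$th coefficient of $Q$ has magnitude at most $12^iR$. Truncating $Q$ at degree $d$ therefore changes it by at most $R2^{-d}\le1$ on $[0,1/24]$, and it leaves $Q'(0)$ unchanged.

Markov's inequality states that a polynomial of degree $d$ bounded by $H$ on an interval of length $L$ has derivative at most $2d^2H/L$ there. Thus $|Q'(0)|\le48(\beta+1)d^2$. Together with (5), this gives $d=\Omega(\sqrt T)$. ∎

**Proof of Theorem 3.** The bound $\Delta\le2\ell\varepsilon_p$ follows by telescoping. Identify cells with point masses, and write $d(p,q)=\|p-q\|_\phi$. By the definition of $\Delta$,

$$\|\nu P^x\|_\phi\le\|\nu\|_\phi+\Delta\|\nu\|_1\qquad(|x|\le2\ell). \tag{6}$$

We begin with two facts about rows. Both hold equally for columns.

First, let $p,q,p',q'$ lie in one row, with $p',q'$ no farther apart than $p,q$. Move left until the pair $p,q$ has the spacing of $p',q'$, and then move right into place, after first reaching the left wall. This takes at most $2\ell$ steps, so

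$$d(p',q')\le d(p,q)+2\Delta. \tag{7}$$

Second, for a row $A$, let $\sigma_A$ be its right end minus its left end, and let $\mu_A$ be the average of its two ends. For rows $A,B$, set $y=\mu_A-\mu_B$ and $z=(\sigma_A-\sigma_B)/2$. Moving $\ell$ times right or left sends $y$ to $y+z$ or $y-z$. By (6) and the parallelogram law, $\|y\|_\phi^2+\|z\|_\phi^2\le(\|y\|_\phi+2\Delta)^2$. Since $\|y\|_\phi\le D$,

$$\|\sigma_A-\sigma_B\|_\phi\le\theta:=4\sqrt{\Delta D+\Delta^2}. \tag{8}$$

*Step 1: two rows or two columns differ in length.* Otherwise, the columns through a topmost row form a rectangle whose rows and columns are all maximal. By connectedness this rectangle is the whole room, which then has no inner corner. Transposing if necessary, assume that two rows differ in length.

*Step 2: horizontal neighbors are close.* Let $A=(p_0,\dots,p_h)$ be a longest row and $B=(q_0,\dots,q_k)$ any row. Apply $i\le\ell$ left moves to $\sigma_A-\sigma_B$. Then (6) and (8) give

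$$\big\|(p_{\max(h-i,0)}-p_0)-(q_{\max(k-i,0)}-q_0)\big\|_\phi\le\theta+4\Delta. \tag{9}$$

Taking a row with $k<h$ and $i=h-1$ gives $d(p_0,p_1)\le\theta+4\Delta$. By (7), all neighbors in $A$ are within $\theta+6\Delta$.

For any row with $k\ge1$, subtracting the cases $i=k-1$ and $i=k$ of (9) gives

$$d(q_0,q_1)\le2(\theta+4\Delta)+d(p_{h-k},p_{h-k+1})\le3\theta+14\Delta .$$

By (7), all horizontal neighbors are within $\rho:=3\theta+16\Delta$.

*Step 3: the corner.* Moving up $i\le b$ times fixes $c+(1,0)$ and sends $c$ to $c+(0,i)$. Hence $d(c,c+(0,i))\le2\rho+2\Delta$. Moving right $b$ times fixes $c+(0,1)$ and sends $c$ to $c+(b,0)$. Hence $d(c,c+(b,0))\le4\rho+6\Delta$.

Let $\kappa=\lceil\ell/b\rceil$. Cut the row of $c$ into at most $\kappa$ pieces of length at most $b$. By (7), its two ends are within $\kappa(4\rho+8\Delta)$, and the same holds for the column of $c$. By (8) and (7), any two cells in a common row or column are within

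$$\kappa(4\rho+8\Delta)+\theta+2\Delta\le\kappa(13\theta+74\Delta).$$

Thus $D\le m\kappa(13\theta+74\Delta)$. If $\Delta\ge D/100$, the theorem is immediate. Otherwise $13\theta+74\Delta\le60\sqrt{\Delta D}$, and $D\le3600m^2\kappa^2\Delta$ follows. ∎

**Proof of Theorem 4.** *Upper bound.* Let $u_i(s)=(\mathbf 1[s_i\ge1],\dots,\mathbf 1[s_i\ge L_i])$. Increasing $s_i$ sends $u_i$ to $u_iS+e_1$, where $S$ is the forward shift and $e_1$ is the first basis vector. Decreasing $s_i$ sends $u_i$ to $u_iS^\top$.

For a set $A$ of axes, let $u_A=\bigotimes_{i\in A}u_i$, with $u_\emptyset=1$. The entries of all the $u_A$ form a basis of the functions on the box, and the coefficients in this basis are mixed differences. So the rewards lie in the span of the $u_A$ with $|A|\le k$.

For $\eta\in(0,1)$, let $R_j=\eta^{1-2^{k-j}}\ge1$ and $\phi=C(R_{|A|}u_A)_{|A|\le k}$. A large enough constant $C$, independent of $\eta$, allows exact rewards with $\|w_a\|\le1$. Decreasing moves act on $\phi$ exactly by contractions.

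For an increasing move along axis $i$, pair each $A\not\ni i$ of cardinality $j<k$ with $A\cup\{i\}$. Unpaired components do not change. With $t=R_{j+1}/R_j\le1$, the exact update of a pair is

$$(y,z)\mapsto\big(y,\ t\,y\otimes e_1+z(I\otimes S)\big).$$

The two summands in the second component are orthogonal. Replacing the first component by $\sqrt{1-t^2}\,y$ therefore gives a contraction. The resulting error is at most $t^2CR_j\|u_A\|=C\eta\|u_A\|$. Hence $\varepsilon_p=O(\eta)$ and the size is $O(\eta^{1-2^k})$.

*Lower bound.* Number the axes so that some reward has a nonzero mixed difference along axes $1,\dots,k$, and fix the other coordinates where this occurs. Write $[v]$ for the point mass at coordinate value $v$, and define

$$\nu_j=\bigotimes_{i\le j}\frac{[L_i]-[0]}2\ \otimes\bigotimes_{j<i\le k}\frac{[L_i]+[0]}2,\qquad x_j=\|\nu_j\|_\phi .$$

Let $\ell=\max_iL_i$ and $\Delta=\ell\delta$. Moving $\ell$ times in either direction along axis $j+1$ sends $\nu_j$ to $\nu_j\pm\nu_{j+1}$. Since $\|\nu_j\|_1=1$, (2) and the parallelogram law give

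$$x_{j+1}^2\le2\Delta x_j+\Delta^2 .$$

If $x_{j+1}\ge4\Delta$, this implies $x_j/(4\Delta)\ge(x_{j+1}/(4\Delta))^2\ge1$. The size is at least $x_0$. So whenever $x_k\ge4\Delta$, the size is at least

$$4\Delta\,\big(x_k/(4\Delta)\big)^{2^k}. \tag{10}$$

At most $2k\ell$ moves, chosen on each axis as for (7), carry $\nu_k$ to $2^{-k}$ times the signed measure that computes the nonzero mixed difference. By (2), $x_k$ is bounded below by a positive constant for small $\delta$. Then (10) is $\Omega(\delta^{1-2^k})$.

For parity, $\ell=1$ and $|\nu_kr^a|=1$, so $x_k\ge1-\delta$. Substituting $\delta=1/9$ in (10) gives the last claim. ∎

**Proof of Corollary 1.** Rectangles are approximable by Theorem 4, so they have polynomial cost by Theorem 1.

If two vertically adjacent rows have different horizontal extents, there is an inner corner at an end where they differ. A connected room without an inner corner therefore has rows of one common extent and is a rectangle. In any other room, Theorem 3 gives $D=O(\varepsilon_p)$, while a nonconstant reward requires $\Gamma\le2\varepsilon_r+D$. Such a room is not approximable. By Theorem 2 it has a latch, and the lower bound follows. ∎

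**Proof of Proposition 1.** *Part 1.* By symmetry, assume $d(c,p)\ge d(c,q)$. Let $\nu=q-(c+p)/2$ and $\mu=\max\{d(c,q),d(p,q)\}$. Left and right send $\nu$ to $q-c$ and $q-p$, so (2) gives $2\varepsilon_p\ge\mu-\|\nu\|_\phi$. Also,

$$\|\nu\|_\phi^2=\tfrac12d(c,q)^2+\tfrac12d(p,q)^2-\tfrac14d(c,p)^2\le\mu^2-\tfrac14D^2 .$$

The inequality is immediate if $d(c,p)=D$. Otherwise $d(p,q)=D=\mu$, and it follows from $d(c,q)\le d(c,p)\le D$. Since $\mu\le D$,

$$2\varepsilon_p\ge\frac{D^2/4}{\mu+\|\nu\|_\phi}\ge\frac{D/4}{1+\sqrt3/2}=\Big(1-\frac{\sqrt3}2\Big)D .$$

For the converse, place the cells at the vertices of an equilateral triangle of side one. Each action merges two vertices and fixes the third. Project orthogonally onto the altitude through that third vertex, and lay this altitude isometrically in the middle of the side joining the two true images. This affine map is non-expansive and has error $(2-\sqrt3)/4$.

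Adding a constant feature turns these maps into block triangular matrices with contractive diagonal blocks. The two-scale construction in the proof of Theorem 1 makes them contractions. It adds arbitrarily little error and does not change $D$.

*Part 2.* With $W=\max_a\|w_a\|$, the right-hand side in question is $\varepsilon_r/(1-\gamma)+\varepsilon_\psi(1+\gamma)W/(1-\gamma)^2$. By (1) and part 1, it is at least

$$10\varepsilon_r+90\varepsilon_pW\ge10\varepsilon_r+6DW .$$

The rewards $0$ and $1$ both occur, so $2\varepsilon_r+DW\ge1$, and the expression is at least $5$.

*Part 3.* The lower bound is Theorem 2. For the upper bound, note that every action weakly preserves the order $q<c<p$, so no action sequence permutes a set of cells nontrivially. By Schützenberger (1965), each language $\{x:sx\text{ is the rewarded cell}\}$ is star-free.

Aaronson et al. (2019) show that membership of a word of length $t$ in a star-free language can be decided with bounded error by $\sqrt t\,(\log t)^{O(1)}$ quantum queries. Repetition reduces the error to $\alpha$, using $d=\sqrt T(\log T)^{O(1)}$ queries for every $t\le T$. The acceptance probability of a $d$-query algorithm is a sum of functions that each depend on at most $2d$ letters (Beals et al., 2001).

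Identify the four actions with $\{\pm1\}^2$. For each start cell and each $t\le T$, the Fourier expansion of the acceptance probability has at most $(3T+1)^{2d}$ terms $\prod_{i=1}^t\chi_i(a_i)$, with coefficients of magnitude at most one.

Each term is computed by contractions on coordinates $0,\dots,t$. Action $a$ sends coordinate $i-1$ to coordinate $i$ with sign $\chi_i(a)$ and annihilates coordinate $t$. Starting at coordinate $0$ and reading coordinate $t$ gives the term on sequences of length $t$, and zero on all other sequences. The direct sum over start cells, lengths, and terms has accuracy $\alpha$. After normalizing the readout, its size is at most $3(T+1)(3T+1)^{2d}$. ∎
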